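# Bracketed Coordination Makes Context-Free and Feature Grammars Efficiently Learnable

Claude

*Autonomous unpublished manuscript*

## Abstract

Add to a context-free grammar the coordination rule $A\to[A\wedge A]$ for every non-terminal $A$, where the brackets and $\wedge$ are new terminals shared by all non-terminals. We prove that the resulting language is exactly learnable from membership and equivalence queries, in time polynomial in the size of the grammar and the length of the counterexamples. The grammar has no empty or unit rules and introduces terminals by lexical rules, but is otherwise arbitrary. With a second connective, which takes the union of features where $\wedge$ takes their intersection, the same holds for all Contextual Binary Feature Grammars (CBFGs), exact or not. In both cases the extended language has a unique smallest grammar, and the learner returns it. It also identifies this grammar from positive data and membership queries, with polynomially many changes of hypothesis and a characteristic set of linearly many, possibly long, sentences. If pseudorandom functions exist in $\mathrm{NC}^1$, then polynomial query learning is impossible for exact CBFGs without connectives, for context-free grammars with unbracketed coordination, and for feature grammars with only one of the two connectives.

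**Keywords:** grammatical inference, context-free grammars, feature grammars, coordination, minimally adequate teacher

## 1. Introduction

The categories of a natural language overlap. A phrase may belong to several of them, and a context may accept several. A grammar with $n$ categories can therefore distinguish exponentially many classes of strings, and a learner that treats these classes separately is inefficient even when the grammar is small. Clark, Eyraud and Habrard (2010) introduced CBFGs to address this problem. A CBFG assigns to each string a set of features, and its rules operate on the lattice of these sets. They identified in the limit the context-free languages with the finite context and finite kernel properties. They also asked whether the amount of data can be made polynomial in the size of the representation, and expected that polynomial learning from a minimally adequate teacher (MAT; Angluin, 1987a) would extend to CBFGs.

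Later work has considerably enlarged the classes that are learnable in the limit. Yoshinaka (2019) covers all exact CBFGs, and Kanazawa and Yoshinaka (2023) allow non-terminals defined by extended regular expressions over contexts. These results do not give polynomial MAT learners. The distributional results that do give them restrict the grammar: a non-terminal must be determined by each of its contexts (Shirakawa and Yokomori, 1993), or must generate only congruent strings (Clark, 2010). Some restriction or extra information is needed, since context-free grammars are cryptographically hard to learn (Angluin and Kharitonov, 1995).

Two classical results use extra information. Angluin (1987b) gives the learner the list of non-terminals and a membership oracle for each, and bounds the number of non-terminals in a rule. Sakakibara (1990) uses queries about unlabelled parse trees. His algorithm is polynomial in the size of a deterministic tree automaton, which may be exponentially larger than the grammar.

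We take the extra information from a construction of the language itself. Constituents of the same category can be coordinated (Chomsky, 1957), and in Generalised Phrase Structure Grammar a coordinate phrase carries the features common to its conjuncts (Sag et al., 1985). Coordination thus expresses, within the language, the meet of the lattice of feature sets. It names no category and does not reveal how many there are. We show that, when its scope is marked by brackets, it suffices for learning context-free grammars with any degree of ambiguity and rules of any length. If the join can be expressed as well, then all feature grammars become learnable. These include grammars of non-context-free languages, and grammars exponentially smaller than any equivalent context-free grammar.

The results for the MAT model are as follows. "Hard" assumes pseudorandom functions in $\mathrm{NC}^1$.

| Bracketed connectives | Context-free grammars | Feature grammars |
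|---|---|---|
| none, or join only | hard | hard |
| meet only | **polynomial** | hard |
| meet and join | **polynomial** | **polynomial** |

The main device is a context that is modified after each use, so that all its answers remain true of one hidden feature. The learner builds in this way the oracles that Angluin's algorithm is given. Several earlier ideas are related. Intersecting examples to isolate a rule comes from the Horn algorithm of Angluin, Frazier and Pitt (1992). Our search for a rule is a relative of the search for a minimal term of a monotone formula (Angluin, 1988). Learning by altering intermediate values was studied by Angluin et al. (2009), for circuits whose wires the learner can address by name.

Section 2 fixes notation and Section 3 defines the connectives. Section 4 gives the algorithm and proves the main results, Theorems 12–14. Section 5 proves the hardness results. One of them shows that, under the same assumption, the expected MAT result fails for exact CBFGs without connectives.

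## 2. Basic Definitions and Notations

Let $\Sigma$ be a finite alphabet. A *context* $c$ is a string with one hole $\square$, and $c\odot x$ is the result of filling the hole with $x$. No language in this paper contains the empty string.

**Definition 1** *A feature grammar $G$ has a finite set $F$ of features, a start feature $S\in F$, and a finite set of rules. A rule is either lexical, $A\to a$ with $A\in F$ and $a\in\Sigma$, or branching, $A\to y_1\cdots y_m$ with $m\ge2$ and non-empty sets $y_t\subseteq F$.*

*For a letter $a$, $f_G(a)$ is the set of $A$ with $A\to a$. For a longer string $w$, we have $A\in f_G(w)$ if there are a rule $A\to y_1\cdots y_m$ and a factorisation $w=v_1\cdots v_m$ into non-empty strings with $y_t\subseteq f_G(v_t)$ for all $t$. The language is $L(G)=\{w: S\in f_G(w)\}$.*

We write $n$ for the number of features and $r$ for the number of rules. A lexical rule has size 1 and a branching rule has size $1+\sum_t|y_t|$. The size $|G|$ is $n$ plus the sizes of the rules. The grammar is *context-free* if every $y_t$ is a singleton.

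A CBFG is essentially the case $m=2$. Its rules may have several features on the left, which we separate. They may also have an empty set on the right, which we replace by a new feature that holds of every non-empty string. Both changes have polynomial cost. The features of a CBFG are named by contexts, with $S=\square$. The CBFG is *exact* if, for every feature $c$, we have $c\in f_G(w)$ precisely when $c\odot w\in L(G)$. Our positive results do not assume exactness.

## 3. Grammars with Coordination

### 3.1 Expressions

We add four terminals: $[$, $]$, $\wedge$ and $\vee$.

**Definition 2** *An expression is a non-empty sequence of items. An item is a letter, a meet $[x\wedge y]$ or a join $[x\vee y]$, where $x$ and $y$ are expressions. We put*
$$f_G([x\wedge y])=f_G(x)\cap f_G(y),\qquad f_G([x\vee y])=f_G(x)\cup f_G(y).$$
*For a sequence of two or more items, $f_G$ is given by the branching rules as in Definition 1, the factors being expressions. The language $L^{\wedge\vee}(G)$ consists of the expressions that have the feature $S$. Its join-free part is $L^\wedge(G)$ and its meet-free part is $L^\vee(G)$.*

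These are ordinary string languages, and each meets $\Sigma^+$ in $L(G)$. If $G$ is context-free, then $L^\wedge(G)$ is generated by $G$ together with the rules $A\to[A\wedge A]$. For any $G$, a feature grammar for $L^{\wedge\vee}(G)$ over the larger alphabet is obtained by also adding $A\to[A\vee E]$ and $A\to[E\vee A]$, where $E$ generates all expressions.

We abbreviate $[x\wedge x]$ to $[x]$. This is a single item with the same features as $x$. A *subexpression* is a substring that is an expression.

### 3.2 Preliminary Results

In proofs we allow a set $X\subseteq F$ to stand as an item, with $f_G(X)=X$. An *operand context* is either $\square$, or an expression with a hole that forms a whole operand of a connective. For such a context we write $c(X)=f_G(c\odot X)$. Then $f_G(c\odot x)=c(f_G(x))$ for every expression $x$.

**Lemma 3**

*(a) For items $b_1,\dots,b_m$, the set $f_G(b_1\cdots b_m)$ is a monotone function of the sets $f_G(b_t)$, and it is empty if one of them is empty.*

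*(b) For expressions $x_1,\dots,x_m$, we have $f_G([x_1]\cdots[x_m])\subseteq f_G(x_1\cdots x_m)$.*

*(c) If $G$ is context-free and $c$ is an expression with a hole in place of one item, then $f_G(c\odot(X\cup Y))=f_G(c\odot X)\cup f_G(c\odot Y)$.*

**Proof** Parts (a) and (b) follow by induction on $m$. For (a), a rule only requires each factor to have some non-empty set of features. For (b), every factorisation of the left-hand expression gives one of the right-hand expression. Part (c) follows by induction on $c$. A context-free rule requires just one feature of the factor containing the hole, and intersection or union with a fixed set distributes over $X\cup Y$. ■

### 3.3 An Example

Take the rules $S\to WN$, $S\to WV$, $W\to\textit{saw-her}$, $N\to\textit{duck}\mid\textit{swan}$ and $V\to\textit{duck}\mid\textit{sing}$. The context $\textit{saw-her}\ \square$ accepts both nouns and verbs, and so does $\textit{saw-her}\ [\textit{duck}\wedge\square]$. The context $\textit{saw-her}\ [\textit{swan}\wedge\square]$ accepts nouns only.

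Coordination can thus narrow a context down to one category. In a large grammar the learner cannot tell when this has happened, since the string that separates two categories may not yet have been seen. The algorithm below never needs to know.

## 4. Learning Algorithm

We treat two settings together.

- In the *general setting*, $G$ is any feature grammar and the target is $L=L^{\wedge\vee}(G)$.
- In the *context-free setting*, $G$ is context-free, the target is $L=L^\wedge(G)$, and all expressions are join-free.

A hypothesis $H$ stands for $L^{\wedge\vee}(H)$ or $L^\wedge(H)$ respectively. A *grammar for $L$* is a grammar of the setting whose extended language is $L$.

### 4.1 Probes

**Definition 4** *An operand context $c$ is a probe for $T\subseteq F$ if $S\notin c(\emptyset)$, $S\in c(F)$, and the truth of $S\in c(X)$ depends only on $X\cap T$.*

The set $T$ is necessarily non-empty. The context $\square$ is a probe for $\{S\}$. For an operand context $c$, an expression $x$ and a bit $\beta$, define
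$$\mathrm{Refine}(c,x,\beta)=\begin{cases}c\odot[x\wedge\square]&\text{if }\beta=1,\\ c\odot[x\vee\square]&\text{if }\beta=0,\text{ in the general setting},\\ c&\text{if }\beta=0,\text{ in the context-free setting}.\end{cases}$$

The learner keeps a list of probes $c_1,c_2,\dots$, initially just $c_1=\square$. All its membership queries are made by the operation $\mathrm{Ask}(i,x)$. This operation sets $\beta=1$ if $c_i\odot x\in L$ and $\beta=0$ otherwise, replaces $c_i$ by $\mathrm{Refine}(c_i,x,\beta)$, and returns $\beta$.

For the analysis we attach to $c_i$ a set $T_i$, unknown to the learner, starting with $T_1=\{S\}$. The operation $\mathrm{Ask}(i,x)$ replaces $T_i$ by $T_i\cap f_G(x)$ if $\beta=1$, and by $T_i\setminus f_G(x)$ if $\beta=0$.

**Lemma 5** *If $c_i$ is a probe for $T_i$ before $\mathrm{Ask}(i,x)$, the same is true afterwards.*

**Proof** Let $c$ and $T$ be the old values, and let $Y=f_G(x)$.

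If $\beta=1$, the new context computes $X\mapsto c(Y\cap X)$. It rejects $\emptyset$, and it accepts $F$ because $S\in c(Y)$. Acceptance depends only on $X\cap T\cap Y$.

If $\beta=0$ in the general setting, it computes $X\mapsto c(Y\cup X)$. It accepts $F$, and it rejects $\emptyset$ because $S\notin c(Y)$. Acceptance depends only on $X\cap(T\setminus Y)$.

If $\beta=0$ in the context-free setting, Lemma 3(c) shows that $S\in c(Y\cup X)$ exactly when $S\in c(X)$. So $c$ itself has the properties just established. ■

Hence $T_i$ never becomes empty, and we obtain a fact used throughout:

> At any time, and for any $A\in T_i$, every earlier call $\mathrm{Ask}(i,x)$ returned 1 if and only if $A\in f_G(x)$.

### 4.2 Building Grammars from Lists of Expressions

Let $D=(d_1,\dots,d_s)$ be a list of expressions, closed under subexpressions. The *profile* $\pi(A)\in\{0,1\}^s$ of a feature has a 1 in coordinate $k$ when $A\in f_G(d_k)$. We write $\le$ for the coordinatewise order. We write $\preceq$ for the lexicographic order, with 0 before 1, which extends $\le$. For $J\subseteq\{0,1\}^s$ put
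$${\uparrow}J=\{B\in F:\pi(B)\ge\sigma\text{ for some }\sigma\in J\}.$$

For $\sigma\ne0$, let $\kappa(\sigma)$ be an item formed as the meet of the $d_k$ with $\sigma_k=1$. For a non-empty set $J$ of such vectors, let $\kappa(J)$ be the join of the $\kappa(\sigma)$, with no join when $|J|=1$. Then
$$f_G(\kappa(J))={\uparrow}J.$$

Algorithm 1 builds a grammar whose features are the indices of the probes. It is called repeatedly. Between calls the probes are kept, and $D$ changes only by appending expressions.

**Algorithm 1: Build$(D)$**

```
for each probe i:  π_i ← (Ask(i,d_1), …, Ask(i,d_s))
P ← ∅
for each probe i, including those created during this loop:
    for each d_k such that π_i has a 1 in coordinate k:
        if d_k is a letter:            add i → d_k to P
        if d_k has two or more items:  add Rule(i,d_k) to P
return the grammar H with the probe indices as features,
       start feature 1, and rules P
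```

Algorithm 2 first finds the daughters of a rule. It then finds, for each daughter in turn, the profiles that the rule requires.

**Algorithm 2: Rule$(i,w)$**

```
 1  (u_1,…,u_m) ← the items of w
 2  while some block u_p…u_q with p < q and (p,q) ≠ (1,m) has
          Ask(i, [u_1]…[u_p…u_q]…[u_m]) = 1:
 3      merge the first such block into one u, and renumber
 4  b_t ← [u_t] for t = 1,…,m
 5  for t = 1,…,m:
 6      J ← ∅
 7      repeat
 8          g ← [u_t ∧ □] if J = ∅, and [κ(J) ∨ [u_t ∧ □]] otherwise
 9          e ← b_1…b_{t-1} g b_{t+1}…b_m
10          for k = 1,…,s:  σ_k ← Ask(i, e⊙d_k);  e ← Refine(e,d_k,σ_k)
11          if no probe j has π_j = σ:
                create a probe j with c_j = c_i⊙e and π_j = σ
12          J ← J ∪ {σ}
13      until Ask(i, b_1…b_{t-1} κ(J) b_{t+1}…b_m) = 1
14      J_t ← J;  b_t ← κ(J)
15  return the rule  i → {j : π_j ∈ J_1} … {j : π_j ∈ J_m}
```

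We maintain the following invariant from the first line of Build onwards.

**(I)** *Each $c_j$ is a probe for $T_j$, every feature in $T_j$ has profile $\pi_j$, and the $\pi_j$ are distinct.*

The invariant implies that there are at most $n$ probes. Calls to Ask preserve it by Lemma 5. The first line of Build restores it when $D$ has grown, since the new profiles extend the old ones. The next lemma shows that line 11 preserves it, if we attach the set $T$ defined there to the new probe.

### 4.3 Correctness of the Construction

While daughter $t$ is being processed, we say that a set $X$ *suffices for $A$* if $A\in f_G(b_1\cdots b_{t-1}\,X\,b_{t+1}\cdots b_m)$. This property is monotone in $X$. We write $U=f_G(u_t)$.

**Lemma 6** *At the end of line 10, put*
$$N={\uparrow}J\cup\{B\in U:\pi(B)\succ\sigma\},\qquad T=\{B\in U\setminus{\uparrow}J:\pi(B)=\sigma\}.$$
*For every $A\in T_i$, the set $N\cup T$ suffices for $A$ and the set $N$ does not. The context $c_i\odot e$ is a probe for $T$. The repeat loop makes at most $n$ passes, and exactly one in the context-free setting.*

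**Proof** We argue by induction over the passes. Fix $A\in T_i$, so that all answers of probe $i$ so far are true of $A$.

Each member of $J$ is the profile of a feature in $U$, because the earlier sets $T$ were non-empty. Since $u_t\in D$, this gives ${\uparrow}J\subseteq U$. The set $U$ suffices for $A$. For $t=1$ this follows from $A\in f_G(w)$ or from the last merge, and for $t>1$ it follows from line 13. The set ${\uparrow}J$ does not suffice, by the failed test in line 13 or, if $J=\emptyset$, by Lemma 3(a).

Write $|_k$ for restriction to the first $k$ coordinates, and put
$$Z_k(X)={\uparrow}J\ \cup\ \{B\in U:\pi(B)|_k\succ\sigma|_k\}\ \cup\ \{B\in U\cap X:\pi(B)|_k=\sigma|_k\}.$$
With $Y=f_G(d_k)$, we have $Z_k(X)=Z_{k-1}(Y\cap X)$ if $\sigma_k=1$, and $Z_k(X)=Z_{k-1}(Y\cup X)$ if $\sigma_k=0$. We claim that after $k$ steps of line 10:

1. $A\in e(X)$ if and only if $Z_k(X)$ suffices for $A$;
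2. $Z_k(F)$ suffices for $A$, and $Z_k(\emptyset)$ does not.

For $k=0$, claim 1 is the definition of $e$, and claim 2 was shown above.

In the inductive step, claim 1 follows from the recurrence whenever Refine adds a connective. Otherwise we are in the context-free setting and $A\notin e(Y)$. Then $A\in e(X)$ is equivalent to $A\in e(Y\cup X)$ by Lemma 3(c), and claim 1 follows again.

For claim 2, the bit $\sigma_k$ records whether $Z_{k-1}(Y)$ suffices. If it does, then $Z_k(F)=Z_{k-1}(Y)$ and $Z_k(\emptyset)=Z_{k-1}(\emptyset)$. If it does not, then $Z_k(\emptyset)=Z_{k-1}(Y)$ and $Z_k(F)=Z_{k-1}(F)$. Claim 2 holds in both cases.

Now $Z_s(X)=N\cup(T\cap X)$, which proves the first assertion. As $A\in T_i$ was arbitrary, the set $e(X)\cap T_i$ depends only on $X\cap T$. It is empty for $X=\emptyset$ and equals $T_i$ for $X=F$. Since $c_i$ is a probe for $T_i$, the context $c_i\odot e$ is a probe for $T$.

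In particular $T\neq\emptyset$. Hence $\sigma$ has a 1 in the coordinate of $u_t$, and adding $\sigma$ to $J$ strictly enlarges ${\uparrow}J$. So there are at most $n$ passes. In the context-free setting, Lemma 3(c) shows that $T$ alone suffices. Since $T\subseteq{\uparrow}\{\sigma\}$, the first test in line 13 succeeds. ■

It follows that no query in the context-free setting contains a join. We next show that each rule found is the image of a rule of the target.

**Lemma 7** *When $\mathrm{Rule}(i,w)$ returns, for every $A\in T_i$ there is a rule $A\to y_1\cdots y_m$ of $G$ such that each $J_t$ is the set of $\le$-minimal elements of $\{\pi(B):B\in y_t\}$.*

**Proof** The last test gives $A\in f_G(\kappa(J_1)\cdots\kappa(J_m))$. Choose a rule and a factorisation that witness this.

Suppose that some factor is $\kappa(J_p)\cdots\kappa(J_q)$ with $p<q$. There are at least two factors, so $(p,q)\ne(1,m)$. Since ${\uparrow}J_t\subseteq f_G(u_t)$ for all $t$, Lemma 3(a,b) shows that the features of this factor lie in $f_G(u_p\cdots u_q)$. The other factors lose no features when each $\kappa(J_t)$ is replaced by $[u_t]$. The same rule therefore gives $A$ to $[u_1]\cdots[u_p\cdots u_q]\cdots[u_m]$, contrary to the exit condition of line 2. So the rule has the form $A\to y_1\cdots y_m$ with $y_t\subseteq{\uparrow}J_t$.

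Fix $t$. While daughter $t$ was being processed, each other item $b_{t'}$ had all the features in $y_{t'}$. Thus every superset of $y_t$ sufficed for $A$. Let $\sigma^1,\sigma^2,\dots$ be the members of $J_t$ in order of discovery, and let $N^h,T^h$ be the sets given by Lemma 6 in pass $h$. Then
$$N^h\cup T^h={\uparrow}\{\sigma^1,\dots,\sigma^{h-1}\}\cup\{B\in U:\pi(B)\succeq\sigma^h\}.$$
If $\sigma^{h+1}\preceq\sigma^h$, then $N^{h+1}\supseteq N^h\cup T^h$. This is impossible, since the smaller set suffices and the larger does not. Hence $\sigma^1\prec\sigma^2\prec\cdots$, and so ${\uparrow}J_t\subseteq N^h\cup T^h$ for every $h$.

We now have $y_t\subseteq N^h\cup T^h$ and $y_t\not\subseteq N^h$. Therefore $y_t$ meets $T^h$, and $\sigma^h$ is the profile of a member of $y_t$.

For $h<h'$, the lexicographic order excludes $\sigma^{h'}\le\sigma^h$. The inequality $\sigma^{h}\le\sigma^{h'}$ is excluded because $T^{h'}$ is non-empty and disjoint from ${\uparrow}\{\sigma^h\}$. So $J_t$ is an antichain of profiles of members of $y_t$, and every such profile lies above a member of $J_t$. This proves the lemma. ■

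From now on $A_i$ denotes an arbitrary member of $T_i$, chosen after the calls under discussion.

**Lemma 8** *Let $H=\mathrm{Build}(D)$. For every probe $i$ and every $w\in D$,*
$$i\in f_H(w)\iff A_i\in f_G(w).\tag{1}$$
*Moreover $H$ has at most $n$ features and $r$ rules, $|H|\le|G|$, and $H$ is context-free if $G$ is.*

**Proof** We prove (1) by induction on the length of $w$. It holds for letters by construction, and it passes through meets and joins. Let $w$ have two or more items.

If $A_i\in f_G(w)$, then $H$ contains $\mathrm{Rule}(i,w)$. Every profile in $J_t$ has a 1 in the coordinate of $u_t$. By induction this rule applies to $u_1\cdots u_m=w$.

Conversely, suppose that a rule of $H$ with head $i$ applies to $w=v_1\cdots v_m$. Let $A_i\to y_1\cdots y_m$ be the rule given by Lemma 7. By induction, every profile in $J_t$ has a 1 in the coordinate of $v_t$. So does the profile of every $B\in y_t$, since it lies above one of them. Thus $y_t\subseteq f_G(v_t)$ for all $t$, and $A_i\in f_G(w)$.

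The $A_i$ are distinct by (I). Assign to each rule of $H$ a *source* in $G$: the rule $A_i\to a$ for $i\to a$, and a rule given by Lemma 7 otherwise. A rule of $H$ is determined by its source, and $|J_t|\le|y_t|$. The remaining assertions follow. ■

Since $A_1=S$, the hypothesis agrees with $L$ on all of $D$.

**Lemma 9** *A sequence of calls to Build takes time polynomial in $n$, the number of calls, and the total length of the final list $D$.*

**Proof** Let $\ell$ be the greatest length of a member of $D$. One call runs Rule at most $ns$ times, and each run makes $O(\ell^3+\ell ns)$ calls to Ask. The arguments of Ask and the contexts $e$ are assembled from polynomially many members of $D$. No probe is used in assembling them, so they have polynomial length. A call $\mathrm{Ask}(i,x)$ lengthens one probe by at most $|x|+3$, and a new probe is longer than an existing one by at most $|e|$. The greatest length of a probe therefore grows only additively, and all queries have polynomial length. ■

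### 4.4 Monotonicity Lemma

A list $D$ induces a preorder on the hidden features: $A\sqsubseteq_D B$ if $\pi(A)\le\pi(B)$. As $D$ grows, this preorder can only lose pairs.

**Lemma 10** *Let $H=\mathrm{Build}(D)$ and $H'=\mathrm{Build}(D')$ be consecutive calls, and suppose that $\sqsubseteq_D$ and $\sqsubseteq_{D'}$ are equal. Then every rule of $H$ is a rule of $H'$. If $H'$ has no other rule, then $H'=H$.*

**Proof** Choose the $A_i$ after the second call, so that the answers in both calls are true of them. Since the preorders agree, sending the old profile of a feature to its new profile is a well-defined bijection between the profiles that occur. It preserves $\le$ in both directions. It also preserves $\prec$, because the old coordinates come first.

Lexical rules are clearly retained, and every call $\mathrm{Rule}(i,w)$ of the first run is made again. Lines 1–4 receive the same answers. By Lemma 6, line 10 finds the $\prec$-greatest profile $\sigma$ of a feature such that ${\uparrow}J\cup\{B\in U:\pi(B)\succeq\sigma\}$ suffices for $A_i$. This description is invariant under the bijection, as are the set ${\uparrow}J$ and the test in line 13. By induction over the passes, the second run selects the same probes and returns the same rule.

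Finally, a probe created in the second call occurs in a rule of $H'$, and this rule is not in $H$. ■

**Corollary 11** *In any sequence of calls to Build, the hypothesis changes fewer than $n^2(r+1)$ times.*

**Proof** The preorder changes at most $n^2-n$ times, which divides the sequence into at most $n^2$ stretches. Within a stretch the set of rules only grows, and it has at most $r$ members. So a stretch contains at most $r+1$ successive hypotheses. ■

### 4.5 Polynomial Learning Result

A minimally adequate teacher answers membership queries and equivalence queries. It answers an incorrect hypothesis with a string on which the hypothesis and the target disagree. A learner is *polynomial* if its running time is at every point polynomial in $|G|$, $|\Sigma|$ and the length of the longest counterexample received.

Our learner starts with the empty list $D$ and proposes $\mathrm{Build}(D)$. On receiving a counterexample, it appends its new subexpressions to $D$ and repeats.

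**Theorem 12** *The languages $L^\wedge(G)$, for context-free $G$, and the languages $L^{\wedge\vee}(G)$, for arbitrary feature grammars $G$, are learnable from a minimally adequate teacher in deterministic polynomial time. At most $n^2(r+1)$ equivalence queries are made. Every hypothesis has size at most $|G|$, and is context-free if $G$ is.*

**Proof** Both the target and the hypothesis consist of expressions, so a counterexample is an expression. By Lemma 8 the next hypothesis classifies it correctly, and therefore differs from the current one. Corollary 11 bounds the number of rounds. A counterexample of length $\ell$ has at most $\ell^2$ subexpressions, so Lemma 9 bounds the time. Lemma 8 gives the last assertion. ■

The same proof applies if equivalence queries compare only the plain languages $L(H)$ and $L(G)$. The learner then finds $H$ with $L(H)=L(G)$, and connectives occur only in its own membership queries.

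With equivalence queries on the extended language, the grammar itself is recovered.

**Theorem 13** *In either setting, $L$ has a unique grammar of smallest size, up to renaming of features. Every output of Build that is a grammar for $L$ is this grammar.*

**Proof** Let $H$ be such an output; one exists by Theorem 12. The run that produced it depends only on $L$ and the lists $D$. So the analysis applies with any smallest grammar for $L$ in the role of $G$, and Lemma 8 gives $|H|=|G|$.

Equality forces $i\mapsto A_i$ to be a bijection onto $F$, so distinct features have distinct profiles. It also forces every rule of $G$ to be the source of a rule of $H$ of the same size. For a branching rule this means $J_t=\{\pi(B):B\in y_t\}$ for all $t$. Hence $i\mapsto A_i$ is an isomorphism from $H$ to $G$. Every smallest grammar is thus isomorphic to $H$. ■

### 4.6 Identification in the Limit Result

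We now replace equivalence queries by positive data. The learner receives an enumeration of a non-empty language $L$. After each example it appends the new subexpressions to $D$ and outputs $\mathrm{Build}(D)$.

**Theorem 14** *In either setting, this learner has the following properties.*

1. *Each update takes time polynomial in $n$ and the total length of the examples, and the hypothesis accepts all the examples seen.*
2. *The hypothesis changes fewer than $n^2(r+1)$ times.*
3. *There is a set $C\subseteq L$ of at most $n+r$ sentences such that, once they have all appeared, the hypothesis is the smallest grammar for $L$.*

**Proof** The first two parts are Lemmas 8 and 9 and Corollary 11. For the third, we may take $G$ to be the smallest grammar, since by Lemma 8 and Theorem 13 it has no more features or rules than any other.

Every feature then holds of some expression, since otherwise it could be deleted. Also, every expression $x$ with $f_G(x)\ne\emptyset$ is a subexpression of a sentence. In the general setting, take $[w\vee x]$ with $w\in L$. In the context-free setting, use the fact that a smallest grammar has no useless non-terminal.

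For each feature $A$, a finite meet gives an item $k_A$ with
$$f_G(k_A)=\bigcap\{f_G(x):A\in f_G(x)\}.$$
For a lexical rule $\rho=(A\to a)$, let $w_\rho=a$. For $\rho=(A\to y_1\cdots y_m)$, let $w_\rho=b_1\cdots b_m$, where $b_t$ is the join of the $k_B$ with $B\in y_t$. No join is needed when $y_t$ is a singleton. Note that $A\in f_G(w_\rho)$. For each $k_A$ and each $w_\rho$, put in $C$ one sentence that contains it.

Suppose that $C$ has appeared. We prove (1) for all expressions $w$, by induction on length. It holds for letters, since every letter with a feature is in $D$, and it passes through meets and joins.

Suppose that a rule of $H$ with head $i$ and source $A_i\to y_1\cdots y_m$ applies to $w=v_1\cdots v_m$. Let $B\in y_t$. Some probe $j$ in the $t$-th daughter has $\pi(A_j)\le\pi(B)$, and $A_j\in f_G(v_t)$ by induction. The coordinate of $k_{A_j}$ shows that $B\in f_G(k_{A_j})\subseteq f_G(v_t)$. Hence $A_i\in f_G(w)$.

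Conversely, suppose that a rule $\rho=(A_i\to y_1\cdots y_m)$ of $G$ applies to $w=v_1\cdots v_m$. The items $b_t$ of $w_\rho$ satisfy $f_G(b_t)\subseteq f_G(v_t)$. By Lemma 8 for $b_t$ and induction for $v_t$, we have $f_H(b_t)\subseteq f_H(v_t)$. Lemma 8 also gives $i\in f_H(b_1\cdots b_m)$. Lemma 3(a,b), applied to $H$, now gives $i\in f_H(w)$.

So $H$ is a grammar for $L$, and Theorem 13 applies. ■

This proof works for every choice of $A_i\in T_i$. Once $C$ has appeared, $f_G(w)$ therefore contains either all of $T_i$ or none of it, and $i\in f_H(w)$ holds precisely when $c_i\odot w\in L$. With the probes as its contexts, the final grammar is exact on all expressions.

The theorem bounds the number of sentences in $C$, not their length. Also, unlike the update time of Clark et al. (2010), ours depends on $n$ as well as on the data.

## 5. Limits of Learnability

We show that the assumptions on the connectives cannot simply be dropped. Assume that there are *pseudorandom functions in* $\mathrm{NC}^1$. These are functions $h_z:\{0,1\}^k\to\{0,1\}$ with formulas of size polynomial in $k$, such that no probabilistic polynomial-time oracle algorithm distinguishes $h_z$, for a random key $z$, from a random function with non-negligible advantage. Naor and Reingold (2004) construct them from the decisional Diffie–Hellman assumption.

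By Barrington (1989), $h_z$ has a branching program of width five and polynomial length. We use one copy of the input for each instruction. This gives a polynomial $p=p(k)\ge2$ and a layered deterministic automaton $M_z$ of polynomial size. It reads words of length $\ell=kp$ from right to left, and it accepts $x^p$ exactly when $h_z(x)=1$.

Following Angluin and Kharitonov (1995), let
$$W_z=\{w\in\{0,1\}^\ell: w\text{ is not of the form }x^p,\text{ or }M_z\text{ accepts }w\}.$$
A layered nondeterministic automaton for $W_z$ either runs $M_z$ or guesses a position $j$ with $w_j\ne w_{j+k}$. It yields a context-free grammar $G_z$ of polynomial size, with rules $C_a\to a$ and $A\to C_aB$. Each non-terminal derives words of a single length, and only $C_0$ and $C_1$ derive letters. Membership in $W_z$ is decidable with one query to $h_z$.

**Lemma 15** *Let $L_z$ be targets with representations of size polynomial in $k$, possibly depending on further random choices. Suppose that, for a fixed string $\gamma$, we have $\gamma x^p\in L_z$ exactly when $h_z(x)=1$. Suppose also that a polynomial-time procedure with oracle $h_z$ answers any polynomial number of membership queries to $L_z$ correctly, except with negligible probability. Then these targets have no polynomial MAT learner, even with arbitrary hypotheses that can be evaluated in polynomial time.*

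**Proof** Given an oracle $h$, run the learner for its polynomial time bound, answering membership queries by the procedure. For each hypothesis, including the final one, draw $k$ random points $x$. If the hypothesis disagrees with $h(x)$ on some $\gamma x^p$, return that string as a counterexample. Otherwise stop and output 1. Output 0 if the run ends in any other way.

If $h=h_z$, all answers are legitimate except with negligible probability. The learner then reaches a correct hypothesis unless we stop earlier, so the output is 1. If $h$ is random, the $k$ points are distinct and new except with negligible probability, and each hypothesis then passes with probability $2^{-k}$. So the output is 1 with negligible probability. This contradicts pseudorandomness. ■

**Theorem 16** *If pseudorandom functions exist in $\mathrm{NC}^1$, none of the following classes has a polynomial MAT learner:*

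*(a) the languages of exact CBFGs, even the finite ones;*

*(b) the languages $L^\vee(G)$ for context-free $G$;*

*(c) the languages $L^\wedge(G)$ for feature grammars $G$ with binary rules;*

*(d) the languages of context-free grammars extended by the unbracketed rule $A\to A\wedge A$ for every non-terminal.*

**Proof** In each case we verify the conditions of Lemma 15.

**(a)** Add a rule $C_\#\to\#$ to $G_z$. Give the non-terminals $A$ distinct random passwords $\omega_A\in\#\{0,1\}^k$. Writing $L(A)$ for the set of words derived from $A$, let
$$L_z=W_z\cup\bigcup_A\omega_A L(A).$$
Take as features the contexts $q\square$, where $q$ is a prefix of a password, possibly empty. Copy the rules of $G_z$ onto the features $\omega_A\square$, and give $\square$ the same rules as $\omega_S\square$. Whenever $qa$ is a prefix of a password, add the rule $q\square\to\{\omega_{C_a}\square\}\{qa\square\}$.

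The feature $\omega_A\square$ holds of $u$ exactly when $u\in L(A)$, that is, when $\omega_Au\in L_z$. No prefix of a password is in $L_z$. By descending induction on $|q|$, every feature $q\square$ therefore holds of $u$ exactly when $qu\in L_z$. So this CBFG is exact.

Answer "no" to every query containing $\#$, and answer the others by $W_z$. Until the first error, the queries are independent of the passwords. An error requires a query that begins with a password, so it has negligible probability.

**(b)** For a meet-free expression $e$, define a set of words by
$$R(a)=\{a\},\qquad R([x\vee y])=R(x)\cup R(y),\qquad R(bx)=(R(b)\cap\{0,1\})\,R(x),$$
where $b$ is an item and $x,y$ are expressions. Only a single item can have a feature $C_a$. By induction, $A\in f_{G_z}(e)$ exactly when $R(e)$ meets $L(A)$. So we must decide whether $R(e)$ meets $W_z$.

Construct a nondeterministic automaton for $R(e)$ with $O(|e|)$ states. A product construction tests whether it accepts a word of length $\ell$ that is not of the form $x^p$. If it does, answer "yes". Otherwise, accepting runs on distinct words $x^p$ are in distinct states after $k$ letters, since they could otherwise be spliced. There are then only $O(|e|)$ such words. List them and query $h_z$.

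**(c)** For $1\le j\le\ell$, take a layered deterministic automaton $M^j$ that reads $w\in\{0,1\}^\ell$ from right to left. It blocks if $j\le\ell-k$ and $w_j\ne w_{j+k}$, and it keeps $w_j$ in its state from position $j$ to the end. Let $M^0=M_z$. Extend each $M^j$ by a transition on $\#$ from its accepting states to one new state $Q^j$.

The features are $S$, the features $C_a$ with rules $C_a\to a$ for $a\in\{0,1,\#\}$, and all non-initial states. A transition from $q'$ to $q$ on $a$ gives the rule $q\to\{C_a\}\{q'\}$, or $q\to a$ if $q'$ is initial. Add $S\to\{C_\#\}\{Q^0,\dots,Q^\ell\}$. The plain language is $\{\#\#x^p:h_z(x)=1\}$.

Say that a letter *spells* itself, and that $[x\wedge y]$ spells $w$ if both $x$ and $y$ do. Say that $bx$ spells $aw$ if the item $b$ spells the letter $a$ and $x$ spells $w$. Induction gives three facts.

- An expression that spells $w$ has the same features as $w$.
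- An expression with the feature $C_a$ spells $a$.
- For $1\le m\le\ell$, an expression that has a state in layer $m$ of every $M^j$ spells a word of length $m$.

The only case needing comment is a meet in the third fact. Both operands spell words of length $m$. If these differed at position $j$, counting the last letter as position $\ell$, they would share no state of $M^j$.

Consequently, an expression $e'$ has all the features $Q^j$ exactly when it is a meet of one or more expressions spelling words $\#x^p$ with $h_z(x)=1$. The sentences are the meets of one or more expressions $be'$, with $e'$ of this kind and $b$ spelling $\#$. This can be tested in polynomial time with oracle $h_z$.

**(d)** Add to $G_z$ the rules $X\to XX\mid0\mid1$ and $S\to X^{\ell+1}$, and then add unbracketed coordination. Every sentence is a sequence of non-empty binary words separated by $\wedge$. Call two adjacent letters a *joint*. The non-terminal $X$ derives every such sequence. So the rule $S\to X^{\ell+1}$ yields exactly the sequences with at least $\ell$ joints.

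Without that rule, a non-terminal for words of length $m$ derives only strings with at least $m-1$ joints. It derives at least $m$ joints if the derivation coordinates any non-terminal of length two or more. A sequence with fewer than $\ell$ joints can therefore coordinate only $C_0$ and $C_1$. It is a sentence exactly when repeatedly contracting $a\wedge a$ to $a$ leaves a word of $W_z$. This too can be tested with oracle $h_z$. ■

Finite languages have both the finite context property and the finite kernel property (Clark et al., 2010). Under our assumption, part (a) thus shows that these two properties, even together with exactness, do not yield polynomial MAT learning.

## 6. Discussion and Conclusion

### 6.1 Grammatical Inference

With bracketed coordination, context-free grammars acquire two properties familiar from deterministic automata: a unique smallest representation, and a polynomial algorithm that finds it from a minimally adequate teacher. With both connectives, so do feature grammars. The cost depends on the numbers of features and rules, however many congruence classes there are. This is the efficiency that Clark et al. (2010) sought from a lattice of features. It is obtained here by making the lattice operations available in queries.

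The result does not give a learner for $L(G)$ from queries about $L(G)$ alone, which Theorem 16 rules out under a standard assumption. It also relies on a membership oracle. Whether coordinations in a random sample can replace that oracle at polynomial cost is open, as is the extension to grammars with discontinuous constituents.

### 6.2 Linguistics

Linguists use coordination to test whether two phrases share a category. Theorem 12 shows that an idealised form of this test, together with counterexamples, is enough to recover a context-free grammar efficiently. By Theorem 16(b), brackets that only test constituency are not enough.

The idealisation has three parts. Every category coordinates, the scope of a coordination is marked, and the informant judges deeply nested sentences reliably. Natural languages mark scope only partly, through prosody and words such as *both*. The join is less well attested than the meet, and the context-free result does not use it. Theorem 16(d) shows that scope marking cannot be removed altogether, and it remains to be determined how little of it suffices.

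## References

D. Angluin. Learning regular sets from queries and counterexamples. *Information and Computation*, 75:87–106, 1987a.

D. Angluin. Learning k-bounded context-free grammars. Technical Report YALEU/DCS/RR-557, Yale University, 1987b.

D. Angluin. Queries and concept learning. *Machine Learning*, 2:319–342, 1988.

D. Angluin, J. Aspnes, J. Chen, and Y. Wu. Learning a circuit by injecting values. *Journal of Computer and System Sciences*, 75:60–77, 2009.

D. Angluin, M. Frazier, and L. Pitt. Learning conjunctions of Horn clauses. *Machine Learning*, 9:147–164, 1992.

D. Angluin and M. Kharitonov. When won't membership queries help? *Journal of Computer and System Sciences*, 50:336–355, 1995.

D. A. Barrington. Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹. *Journal of Computer and System Sciences*, 38:150–164, 1989.

N. Chomsky. *Syntactic Structures*. Mouton, 1957.

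A. Clark. Distributional learning of some context-free languages with a minimally adequate teacher. In *Proceedings of ICGI*, pages 24–37, 2010.

A. Clark, R. Eyraud, and A. Habrard. Using contextual representations to efficiently learn context-free languages. *Journal of Machine Learning Research*, 11:2707–2744, 2010.

M. Kanazawa and R. Yoshinaka. Extending distributional learning from positive data and membership queries. In *Proceedings of ICGI*, PMLR 217:8–22, 2023.

M. Naor and O. Reingold. Number-theoretic constructions of efficient pseudo-random functions. *Journal of the ACM*, 51:231–262, 2004.

I. Sag, G. Gazdar, T. Wasow, and S. Weisler. Coordination and how to distinguish categories. *Natural Language and Linguistic Theory*, 3:117–171, 1985.

Y. Sakakibara. Learning context-free grammars from structural data in polynomial time. *Theoretical Computer Science*, 76:223–242, 1990.

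H. Shirakawa and T. Yokomori. Polynomial-time MAT learning of c-deterministic context-free grammars. *Transactions of the Information Processing Society of Japan*, 34:380–390, 1993.

R. Yoshinaka. Distributional learning of conjunctive grammars and contextual binary feature grammars. *Journal of Computer and System Sciences*, 104:359–374, 2019.
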